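# A Short Proof of Bayes Consistency for Differential Geometric Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Bayes consistency theorem of Bai, Rosenberg and Sclaroff for geometrically regularized plug-in classifiers. We compare the learned graph with one competitor, obtained by moving the graph part of the way towards a smooth approximation of $P(y=1|x)$. This bounds the error of the learned estimator directly by the error of the nearest neighbor average, which we control by counting sample points in a ball. The proof needs no population minimizer, no subsequences, and neither Egorov's theorem nor Stone's theorem as an input. It also removes the smoothness assumptions on the distribution.

**Keywords:** Bayes consistency, plug-in classifier, geometric regularization, nearest neighbors

## 1. Introduction

In binary classification one observes a training set $\mathcal T_m=\{(x_i,y_i)\}_{i=1}^m$ of independent draws from a distribution $P$ on $\mathcal X\times\{1,-1\}$. Write $\mu$ for the marginal on $\mathcal X$ and $\eta(x)=P(y=1|x)$. An estimator $f$ of $\eta$ defines the plug-in classifier $h_f$, which predicts $1$ exactly where $f\ge\frac12$. Its error probability $R_P(f)$ is at least the Bayes risk $R_P^*=R_P(\eta)$. A method is Bayes consistent if $R_P(f)\to R_P^*$ in probability as $m\to\infty$.

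Bai, Rosenberg and Sclaroff (2015), cited below as BRS, obtain $f$ by letting its graph flow towards a minimizer of a penalty with two terms. One is the squared distance from $f$ to the $k$-nearest neighbor average of the labels. The other is a multiple of the volume of the graph. Their main result (BRS, Theorem 3) is that this method is Bayes consistent when the flow starts in the stable manifold of a global minimizer.

Our proof tests minimality against the function
$$f+s\,(g-f),$$
where $g$ is a smooth approximation of $\eta$ and $s$ is a small multiple of a smooth approximation of the density of $\mu$. The extra volume of this competitor is bounded independently of $f$. The change in the distance term is weighted by $s$, so it measures the error of $f$ with respect to $\mu$, as classification requires.

This paper contributes:

1. A proof of the theorem in two elementary steps, valid for every measurable $\eta$ and for densities that may be discontinuous or vanish.
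2. Two extensions by the same computation, to other penalties such as total curvature and to arbitrary initialization.
3. An example showing that our one hypothesis on $P$ cannot be omitted.

Appendix A collects notation, Appendix B proves the two steps, and Appendix C proves the extensions. The proof of the theorem consists of §4 and Appendix B alone.

## 2. Related Work

The proof in BRS introduces a regularized population risk and assumes that it has a minimizer. It studies the minimum value by equicontinuity, and compares empirical and population risks using the theorem of Stone (1977). It then passes to classification risk through subsequences and Egorov's theorem. A later version (Bai et al., 2016) retains the result in an appendix, again under an initialization assumption. We know of no other proof. García Trillos and Murray (2017) prove consistency for a different regularizer, total variation on a neighborhood graph.

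Our ingredients are classical. Joining two functions with a cutoff is a standard device in the calculus of variations, as in the fundamental estimate of $\Gamma$-convergence (Dal Maso, 1993). The case $s\equiv1$ is the usual comparison in regularization theory; see Acar and Vogel (1994) for penalties of volume type. The plug-in inequality (5) is Theorem 2.2 of Devroye et al. (1996). What we add is the observation that a cutoff proportional to the density reduces the theorem of BRS to one deterministic inequality.

Our Step 2 is a special case of Stone's theorem, and we claim no novelty for it. We prove it so that no work is left in a citation. The comparison with a ball of mass $k/m$ follows Devroye and Györfi (1985) and Devroye et al. (1996, Chapter 11), with ties treated as in Chaudhuri and Dasgupta (2014). The cone argument, needed only for discontinuous $\eta$, goes back to Stone and to Devroye and Györfi. Györfi et al. (2026) give a recent account.

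## 3. The Geometric Classifier

Let $\mathcal X\subset\mathbb R^N$ be a compact domain and let $I\supseteq[0,1]$ be an interval of finite length $L$. Let $\mathcal M$ be the set of maps $\mathcal X\to I$ that are smooth up to the boundary. BRS use $I=[0,1]$ and $I=(-\epsilon,1+\epsilon)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ always refer to $\mu$.

### 3.1. The distance penalty

Put $z_i=(1+y_i)/2\in\{0,1\}$ and
$$\eta_m(x)=\frac1k\sum_{i\in N_k(x)}z_i,\tag{1}$$
where $N_k(x)$ indexes the $k$ training points nearest to $x$. We attach independent uniform variables $u_i\in[0,1]$ to the training points and resolve ties in favor of the smaller $u_i$. If $\mu$ has a Lebesgue density, then almost surely the tie rule matters only on a null set.

The distance penalty is $\int(f-\eta_m)^2\,d\nu$, where $\nu$ is a finite Borel measure on $\mathcal X$. BRS define it with Lebesgue measure, $\nu=dx$, but estimate it in their Appendix B with $\nu=\mu$. There they assume that $\eta$ is smooth and that $\mu$ has a continuous density. We cover both choices by assuming only that $\mu\ll\nu$, and we write $p=d\mu/d\nu$.

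### 3.2. The geometric penalty

The flow of BRS uses the volume of the graph, $\Omega(f)=\int_{\mathcal X}\sqrt{1+|\nabla f|^2}\,dx$. For $\lambda>0$, the total penalty and the optimality gap are
$$\mathcal P(f)=\int_{\mathcal X}(f-\eta_m)^2\,d\nu+\lambda\,\Omega(f),\qquad \Delta(f)=\mathcal P(f)-\inf_{\mathcal M}\mathcal P.\tag{2}$$

### 3.3. The initialization assumption

Let $f_{n,\lambda,m}\in\mathcal M$ be the estimators along a flow line, at times $t_n\to\infty$. BRS start in the stable manifold of a global minimizer of $\mathcal P$, so the flow line converges to that minimizer. We use only the following consequence, which is also the one their proof uses:
$$\lim_{n\to\infty}\Delta(f_{n,\lambda,m})=0\quad\text{almost surely, for each fixed }\lambda,m.\tag{3}$$
We do not need the infimum in (2) to be attained. BRS also smooth their vector field by a factor $\phi$, which they remove by a limit at fixed $\lambda,m$. We include that limit in $n\to\infty$. All estimators are assumed to depend measurably on the sample.

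## 4. Consistency Analysis

The proof has two steps, one deterministic and one probabilistic.

**Step 1.** If $\mu\ll\nu$, then for every $\delta>0$ there is a constant $C$, independent of $m,k,\lambda$ and the sample, such that every $f\in\mathcal M$ satisfies
$$\|f-\eta\|_2^2\le 2L\,\|\eta_m-\eta\|_1+\delta+C\,(\lambda+\Delta(f)).\tag{4}$$

**Step 2.** If $k\to\infty$ and $k/m\to0$, then $\mathbb E\|\eta_m-\eta\|_1\to0$ for every $P$.

**Theorem 1 (Bayes Consistency)** *Let $P$ be any distribution with $\mu\ll\nu$, and let $k\to\infty$ and $k/m\to0$ as $m\to\infty$. Under (3),*
$$\limsup_{n\to\infty}\,\bigl|R_P(f_{n,\lambda,m})-R_P^*\bigr|\longrightarrow0\quad\text{in probability}$$
*as $m\to\infty$ and $\lambda\to0$, at arbitrary relative rates. Likewise, $R_P(f_{\lambda,m})\to R_P^*$ in probability for any estimators $f_{\lambda,m}\in\mathcal M$ with $\Delta(f_{\lambda,m})\to0$ in probability.*

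**Proof** Wherever $h_f\ne h_\eta$, the number $\frac12$ lies between $f$ and $\eta$. Hence
$$0\le R_P(f)-R_P^*=\int_{\{h_f\ne h_\eta\}}|2\eta-1|\,d\mu\le2\|f-\eta\|_1\le2\|f-\eta\|_2.\tag{5}$$
Fix $\delta>0$. By (3), (4) and (5),
$$\limsup_{n\to\infty}\bigl(R_P(f_{n,\lambda,m})-R_P^*\bigr)^2\le4\bigl(2L\|\eta_m-\eta\|_1+\delta+C\lambda\bigr).$$
By Step 2, the right side tends to $4\delta$ in probability, and $\delta$ is arbitrary. For the last assertion, keep the term $C\Delta(f_{\lambda,m})$, which also tends to zero in probability. ∎

For $\nu=\mu$ the theorem holds for all distributions. For $\nu=dx$ it holds whenever $\mu$ has a density, which includes the standing assumptions of BRS.¹ The remaining combination, $\nu=dx$ with arbitrary $P$, is false (§5.3).

The conclusion also holds if, in place of (3), the estimators merely converge $\mu$-almost everywhere to a minimizer in $\mathcal M$. In that case apply (4) to the minimizer, and then use bounded convergence in (5).

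¹ The displayed statement of their Theorem 3 is incomplete in the copy available to us. We take its hypotheses and its order of limits from their §4, its proof, and their Appendices A and B.

## 5. Extensions and a Counterexample

Nothing in this section is needed for Theorem 1.

### 5.1. Other geometric penalties

BRS also propose the total curvature $\int_{\mathrm{gr}(f)}|\mathcal R_f|^2\,d\mathrm{vol}$ as a penalty. Under their assumptions on $P$, the choice of penalty does not matter.

**Theorem 2** *Theorem 1 holds for every functional $\Omega:\mathcal M\to[0,\infty)$ if either (i) $\nu=\mu$, or (ii) $\nu=dx$, $\eta$ is continuous, and $\mu$ has a bounded density.*

### 5.2. Arbitrary initialization

Let $\nu=dx$ and let $\mathcal X$ have smooth boundary. The $L^2(dx)$ gradient flow of (2), with a smoothing factor $\phi:\mathcal X\to[0,1]$ in the distance term, is
$$\partial_tf=-2\phi\,(f-\eta_m)+\lambda\operatorname{div}\frac{\nabla f}{\sqrt{1+|\nabla f|^2}},\tag{6}$$
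with zero normal derivative on the boundary. For this normalization of the flow, assumption (3) is unnecessary and all limits can be taken together.

**Theorem 3** *Suppose $\mu$ has a density, $k\to\infty$ and $k/m\to0$. Let $f_t\in\mathcal M$ be any classical solution of (6). Then $R_P(f_t)\to R_P^*$ in probability as $m,t\to\infty$, $\lambda\to0$ and $\|1-\phi\|_1\to0$ in probability, at arbitrary relative rates.*

### 5.3. A distribution with an atom

Take $\mathcal X=[-1,1]$ and $\nu=dx$. Let $\mu$ be $\frac14dx$ plus an atom of mass $\frac12$ at $0$, and let $\eta=\mathbb 1_{\{0\}}$, so that $R_P^*=0$. By Step 2,
$$e_m:=\int\eta_m^2\,dx\le4\|\eta_m-\eta\|_1$$
tends to zero in mean. Comparison with the zero function gives
$$\int(f-\eta_m)^2dx+\lambda\,(\Omega(f)-2)\le e_m+\Delta(f),$$
and both terms on the left are nonnegative.

Suppose $\lambda\le1$ and $e_m+\Delta(f)\le\lambda/100$. Then $\int f^2dx\le0.04$, so $\min f<\frac14$. Also
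$$\sqrt{4+(\max f-\min f)^2}\le\Omega(f)\le2.01,$$
so $\max f-\min f<\frac14$. Thus $f(0)<\frac12$ and $R_P(f)\ge\frac12$.

By Markov's inequality, $e_m\le\lambda/200$ with probability tending to one, both for fixed $\lambda$ and for $\lambda=(\mathbb Ee_m)^{1/2}\to0$. Every family satisfying (3) is therefore inconsistent for this $P$.

## 6. Discussion

Inequality (4) separates the geometry of the method from its statistics. Its proof uses nothing about $\eta_m$ except that it is measurable and takes values in $[0,1]$. Any other $L^1(\mu)$-consistent estimator with that range could replace it.

The constant $C$ depends on how well $\eta$ and $p$ can be approximated by smooth functions, so rates would require further assumptions. Our volume estimate is specific to hypersurfaces, and we leave open its analogue for the graphs of higher codimension that arise in multi-class problems.

## Appendix A. Notation

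| Symbol | Meaning |
|---|---|
| $\mu$, $\nu$, $p$ | marginal of $P$, measure in the distance penalty, $d\mu/d\nu$ |
| $\eta$, $\eta_m$ | conditional label probability, its estimate (1) |
| $\mathcal M$, $L$ | smooth maps $\mathcal X\to I$, length of $I$ (so $L\ge1$) |
| $\Omega$, $\mathcal P$, $\Delta$ | geometric penalty, total penalty, optimality gap |
| $\mathbb E$ | expectation over the sample and the variables $u_i$ |

We use one standard approximation fact. For a finite Borel measure on $\mathcal X$, an integrable function with values in $[0,1]$, or in $[0,\infty)$, is an $L^1$ limit of smooth functions with values in the same interval.

## Appendix B. Proofs of the Steps for Theorem 1

### B.1. Step 1

**Lemma 4 (Step 1)** *If $\mu\ll\nu$ and $\delta>0$, then (4) holds with a constant $C$ depending only on $\delta,P,\nu,\mathcal X$ and $L$.*

**Proof** Choose smooth functions $g:\mathcal X\to[0,1]$ and $\chi:\mathcal X\to[0,\infty)$ with
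$$\|g-\eta\|_1\le\frac{\delta}{8L},\qquad\int|\chi-p|\,d\nu\le\frac{\delta}{4L^2}.$$
Put $b=1+\max\chi$ and $s=\chi/b$, so that $0\le s\le1$. Given $f\in\mathcal M$, set
$$\tilde f=f+s(g-f)\in\mathcal M,\qquad Q=(f-g)^2-2L|\eta_m-g|.$$

Since $s^2\le s$ and $|g-f|\le L$,
$$(\tilde f-\eta_m)^2-(f-\eta_m)^2=(s^2-2s)(f-g)^2+2s(g-f)(g-\eta_m)\le-sQ.$$
Next, $\nabla\tilde f=(1-s)\nabla f+s\nabla g+(g-f)\nabla s$, so $|\nabla\tilde f|\le|\nabla f|+|\nabla g|+L|\nabla s|$. As $t\mapsto\sqrt{1+t^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$,
$$\Omega(\tilde f)\le\Omega(f)+K,\qquad K=\int_{\mathcal X}\bigl(|\nabla g|+L|\nabla s|\bigr)dx.$$
Inserting these two bounds into $\mathcal P(f)-\mathcal P(\tilde f)\le\Delta(f)$ gives
$$\int sQ\,d\nu\le\lambda K+\Delta(f).\tag{7}$$

Because $|Q|\le2L^2$, it follows that
$$\int Q\,d\mu\le\frac\delta2+\int\chi Q\,d\nu\le\frac\delta2+b\,(\lambda K+\Delta(f)).$$
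Replacing $g$ by $\eta$ changes $Q$ pointwise by at most $4L|g-\eta|$, and hence changes the left side by at most $\delta/2$. This is (4), with $C=b(K+1)$. ∎

### B.2. Step 2

**Lemma 5 (Step 2)** *If $k\to\infty$ and $k/m\to0$, then $\mathbb E\|\eta_m-\eta\|_1\to0$ for every $P$.*

**Proof** Put $q=k/m$. Let $r(x)$ be the least radius for which the closed ball about $x$ has $\mu$-mass at least $q$. The open ball of that radius has mass at most $q$. Let $w(x,\cdot)$ equal $1$ on the open ball, $\theta(x)$ on its bounding sphere, and $0$ elsewhere. Here $\theta(x)\in[0,1]$ is the least number for which $\int w(x,\cdot)\,d\mu=q$. The function $w$ is Borel, since $r$ is $1$-Lipschitz. Define the local average
$$A_mv(x)=\frac1q\int w(x,x')\,v(x')\,d\mu(x').$$

Fix $x$. Let $J$ consist of the indices $i$ with $|x_i-x|<r(x)$, or with $|x_i-x|=r(x)$ and $u_i\le\theta(x)$. The variables $|J|$ and $Z=\sum_{i\in J}z_i$ are binomial, with means $k$ and $kA_m\eta(x)$, so both have variance at most $k$. The sets $J$ and $N_k(x)$ are initial segments of the same ordering, so $|k\eta_m(x)-Z|\le\bigl||J|-k\bigr|$. Therefore, for every $x\in\mathcal X$,
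$$\mathbb E\,|\eta_m(x)-A_m\eta(x)|\le\frac{\mathbb E\bigl||J|-k\bigr|+\mathbb E|Z-\mathbb EZ|}{k}\le\frac2{\sqrt k}.\tag{8}$$

It remains to show that $\|A_m\eta-\eta\|_1\to0$. Since $q\to0$, we have $r(x)\to0$ on the support of $\mu$. Bounded convergence then gives
$$\|A_mg-g\|_1\to0\quad\text{for every continuous }g.\tag{9}$$
This finishes the proof for continuous $\eta$, and in particular under the assumptions of BRS.

For general $\eta$, fix $x'$ and cover $\mathbb R^N\setminus\{x'\}$ by $\gamma=\gamma(N)$ punctured cones with vertex $x'$, such that any two directions in one cone make an angle less than $\pi/3$. Suppose $x$ lies in one of the cones and $w(x,x')>0$. By the law of cosines, every $x''$ in that cone with $|x''-x'|\le|x-x'|$ satisfies
$$|x''-x|<|x'-x|\le r(x).$$
So the cone, truncated at radius $|x-x'|$, has mass at most $q$. As $x$ varies, these truncations are nested and cover all such $x$ in the cone, and their union still has mass at most $q$. The vertex contributes $w(x',x')\mu(\{x'\})\le q$. Thus $\int w(x,x')\,d\mu(x)\le(\gamma+1)q$, and Fubini's theorem gives $\|A_mv\|_1\le(\gamma+1)\|v\|_1$. With (9),
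$$\limsup_{m\to\infty}\|A_m\eta-\eta\|_1\le(\gamma+2)\|\eta-g\|_1$$
for every continuous $g$. The right side can be made arbitrarily small. ∎

## Appendix C. Proofs of the Extensions

**Proof of Theorem 2** Take $s\equiv1$ in the derivation of (7). Then $\tilde f=g$, so (7) holds for any $\Omega\ge0$, with $K=\Omega(g)$. Let $\bar\eta:\mathcal X\to[0,1]$ be measurable and choose a smooth $g:\mathcal X\to[0,1]$ with $\int|g-\bar\eta|\,d\nu\le\delta/(4L)$. As before,
$$\int(f-\bar\eta)^2d\nu\le2L\int|\eta_m-\bar\eta|\,d\nu+\delta+\lambda\Omega(g)+\Delta(f).\tag{10}$$
In case (i), take $\bar\eta=\eta$ to obtain (4).

In case (ii), let $d(x)$ be the distance from $x$ to the support $S$ of $\mu$. We use the classical fact that almost every $x$ has a unique nearest point $\pi(x)\in S$. Indeed, the Lipschitz function $d$ is differentiable almost everywhere by Rademacher's theorem. At such a point $x\notin S$, any nearest point $a$ satisfies $\nabla d(x)=(x-a)/d(x)$, because $|\cdot-a|-d$ is minimized at $x$.

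Put $\bar\eta=\eta\circ\pi$, which equals $\eta$ on $S$. Since $r(x)\to d(x)$, compactness shows that the points of $S$ within distance $r(x)$ of $x$ converge uniformly to $\pi(x)$. Hence $A_m\eta\to\bar\eta$ almost everywhere, and (8) gives $\mathbb E\int|\eta_m-\bar\eta|\,dx\to0$. Finally,
$$\|f-\eta\|_2^2\le(\sup p)\int(f-\bar\eta)^2dx.$$
The proof of Theorem 1 now applies with (10) in place of (4). ∎

**Proof of Theorem 3** Take smooth $g:\mathcal X\to[0,1]$ and $\chi\ge0$, and put $F(t)=\int\chi\,(f_t-g)^2dx$. The field $V=\nabla f/\sqrt{1+|\nabla f|^2}$ satisfies $|V|\le1$ and $V\cdot\nabla f\ge0$. Using (6) and integrating by parts,
$$F'=-4\int\chi\phi\,(f-g)(f-\eta_m)\,dx-2\lambda\int V\cdot\nabla\bigl(\chi(f-g)\bigr)dx\le-4F+4B,$$
where
$$B=\int\chi\bigl(L|\eta_m-g|+L^2(1-\phi)\bigr)dx+\frac\lambda2\int\bigl(\chi|\nabla g|+L|\nabla\chi|\bigr)dx.$$
Hence $F(t)\le e^{-4t}F(0)+B$.

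Given $\delta>0$, choose $\chi$ close enough to $p$ in $L^1(dx)$, and $g$ close enough to $\eta$ in $L^1(\mu)$. As in Lemma 4, we may then replace $\chi\,dx$ by $d\mu$ and $g$ by $\eta$, in $F$ and in the first integral of $B$, with total error at most $\delta$. This gives
$$\|f_t-\eta\|_2^2\le L^2e^{-4t}+L\|\eta_m-\eta\|_1+L^2\|1-\phi\|_1+\delta+C\lambda,$$
with $C$ depending only on $g,\chi$ and $L$. Step 2 and (5) complete the proof. ∎
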